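# Consistent Nonparametric Learning of Markov Boundaries with the Fewest Correct Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for learning Markov boundaries are usually proven correct by assuming that all their independence tests are correct. For unrestricted continuous variables, no conditional independence test is even consistent. We determine how much of the assumption is needed. For a binary class and $n$ real features with any distribution, a Markov boundary can be learnt consistently from independent instances and $\lceil\log_2 n\rceil$ correct tests, or with no such test if a list of $n$ candidates may be returned. Both numbers are optimal, even for faithful distributions with continuous positive densities. We then find the exact worst-case limiting risk of every finite decision problem about the independencies among variables with a joint density. This requires that each candidate model comes from an acyclic directed graph, possibly with hidden and selection nodes, or has no marginal independence. The optimal number of correct tests follows for all the Markov boundaries under the composition property, and for a Bayesian network under faithfulness.

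*Key words:* Markov boundary, Bayesian networks, feature subset selection, consistency

## 1 Introduction

A Markov boundary (MB) of a target $T$ is a minimal set of features given which the other features carry no information about $T$. Peña et al. [12] give algorithms for learning MBs that scale to many features, and they weaken the usual faithfulness assumption to the composition property. One assumption appears in all their correctness theorems: every independence test returns the truth. They observe that consistent tests would give consistent algorithms, and they point to kernel tests to cover arbitrary distributions.

For continuous features this route is closed, because conditional independence has no universally consistent test [2,15]. The missing decisions must come from outside the data, e.g. from an expert or an experiment. Such decisions are expensive. Our first question is therefore: How many correct tests are needed to learn a MB consistently? For a binary class and $n$ features, the answer is exactly $\lceil\log_2 n\rceil$. Section 4 presents an algorithm with no significance level that narrows the problem down to one candidate of each size. Section 5 proves that no algorithm can narrow it further.

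Our second question is more general: What do continuous data reveal about independencies when no smoothness is assumed? Section 6 answers it for graphical models and for models without marginal independencies. In the limit, the data reveal the marginal independencies and a ranking of all the statements in which the true ones come first. In the worst case, no learner can do better than one that uses only this information, whatever the loss function. The statistical problem thus reduces to a finite game on a chain of nested models. For instance, consistently learning all the MBs under the composition property takes exactly $n$ correct tests when $n\ge2$. The equivalence class of a faithful Bayesian network on $m$ nodes takes about $2\log_2 m$, and none if its number of edges is known.

## 2 Preliminaries

Let $\mathbf U$ be a finite set of at least two random variables. We code binary variables as $\pm1$ and, without loss of generality, let other real variables take values in $[0,1]$. A *statement* is a triple $(\mathbf X,\mathbf Y|\mathbf Z)$ of disjoint subsets of $\mathbf U$ with $\mathbf X,\mathbf Y$ non-empty. It is *marginal* if $\mathbf Z=\emptyset$. A *model* is a set of statements, and $I(p)$ is the set of those for which $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z$ in the distribution $p$.

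We say that $p$ is *faithful* to an acyclic directed graph (DAG) if $I(p)$ is the set of its d-separations [11]. It satisfies *composition* if $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z$ and $\mathbf X\perp\!\!\!\perp\mathbf W|\mathbf Z$ imply $\mathbf X\perp\!\!\!\perp\mathbf Y\cup\mathbf W|\mathbf Z$. A model is *graphical* if, for some DAG over $\mathbf U$, hidden nodes $\mathbf H$ and selection nodes $\mathbf S$, it consists of the statements in which $\mathbf Z\cup\mathbf S$ d-separates $\mathbf X$ from $\mathbf Y$.

Given a target $T$, the features are $\mathbf F=\mathbf U\setminus\{T\}=\{X_1,\dots,X_n\}$. A set $\mathbf S\subseteq\mathbf F$ is a *blanket* if $T\perp\!\!\!\perp\mathbf F\setminus\mathbf S|\mathbf S$, and a MB is a minimal blanket. Supersets of blankets are blankets. Hence a blanket is a MB iff no single feature can be dropped from it.

A *family* $\mathcal F$ is a non-empty set of models, which expresses prior knowledge. A *task* is a finite set of answers $a$ with a loss $\ell(M,a)\in[0,1]$ for $M\in\mathcal F$. A *learner* maps each database of $N$ independent instances from $p$ to a possibly random answer. It only has to be measurable. Its *limit risk* at $p$ is $\limsup_N E\,\ell(I(p),a)$. It is *consistent* on a class of distributions if this is zero at each of them. The *value* of a set of models $\mathcal C$ is

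$$val(\mathcal C)=\min_\pi\max_{M\in\mathcal C}\sum_a\pi(a)\,\ell(M,a),$$

where $\pi$ ranges over the distributions on answers.

Two kinds of task recur. In the first, an answer is a list of at most $L$ candidates, and the loss is 0 if one of them is right and 1 otherwise. In the second, the learner has $q$ *correct tests*: after seeing the database, it may adaptively ask an oracle whether $q$ statements hold in $p$, and it then returns one candidate. Formally, its answer is a decision tree of depth at most $q$. The leaves form a list of at most $2^q$ candidates, so lower bounds for lists carry over to tests.

The next theorem is from [14,17], and the one after it is from [8].

**Theorem 1** *(i) Two nodes of a DAG are adjacent iff no set d-separates them. If $X$ and $Y$ are non-adjacent neighbors of $W$ and $\mathbf Z$ d-separates them, then $X\to W\leftarrow Y$ iff $W\notin\mathbf Z$. DAGs with the same adjacencies and the same such colliders have the same d-separations. (ii) A linear Gaussian model on a DAG is faithful to it for almost all edge coefficients and noise variances.*

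**Theorem 2** *(i) If a non-empty open subset of a completely metrizable space is a countable union of relatively closed sets, then one of them has non-empty interior. (ii) Every non-atomic Borel probability measure on a complete separable metric space is carried to the uniform measure on $[0,1]$ by a Borel isomorphism.*

We also use two elementary facts.

**(F1)** Suppose that each variable is a finite or infinite sequence of components, that the $l$-th components have joint distribution $p_l$, and that different $l$ are independent. Then $I(p)=\bigcap_l I(p_l)$. Indeed, the distribution of $(\mathbf X,\mathbf Y)$ given $\mathbf Z$ is the product over $l$ of the corresponding conditional distributions.

**(F2)** A marginal statement can be decided consistently from data. Accept it iff the empirical distribution function of $(\mathbf X,\mathbf Y)$ is uniformly within $N^{-1/4}$ of the product of those of $\mathbf X$ and $\mathbf Y$. This works because empirical distribution functions have uniform error of order $N^{-1/2}$ in probability.

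## 3 Previous Work on Consistent Learning

### 3.1 Algorithms

IAMB [16] grows a set by adding the most dependent feature and then shrinks it. It uses a dependence measure to choose among features and a test to decide when to stop. With correct tests it returns a MB under composition [12]. FOCI [1] is a forward search with a universally consistent dependence measure. Under a margin condition and regularity assumptions it returns a blanket, which need not be minimal.

Our algorithm combines the growing phase of IAMB with backward elimination [10]. The idea of asking only that a path of solutions contain the truth is familiar from the Lasso [18].

### 3.2 Impossibility results

Shah and Peters [13] show that a conditional independence test that is valid for all continuous distributions has no power. They hide one variable in the fine structure of another, and we borrow this idea. Their theorem leaves room for a pointwise consistent test. One was proposed in [7], but its proof turned out to be flawed (see [2]). Boeken et al. [2] rule out consistent tests with open decision regions, and Sutherland [15] shows that conditional independence is not pointwise testable. We claim no novelty for the impossibility of deciding a single statement.

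These results concern two hypotheses. They do not say which structure learning problems remain solvable, or how much outside help the others need. Our proofs use Baire category, as do [2,4]. Chains of nested causal models are used in [9] for another purpose, namely to force a consistent learner to change its mind repeatedly.

## 4 Learning MBs by Ranking

In this section $T$ is binary and the features have any distribution on $[0,1]^n$. We score a set of features by $r(\mathbf S)=E[p(T=1|\mathbf S)^2]\in[0,1]$. For $\mathbf S\subseteq\mathbf S'$,

$$r(\mathbf S')-r(\mathbf S)=E\big[(p(T=1|\mathbf S')-p(T=1|\mathbf S))^2\big].$$

Hence $r$ is monotone, and $\mathbf S$ is a blanket iff $r(\mathbf S)=r(\mathbf F)$.

Let $r_b(\mathbf S)$ be the score after each feature is discretized into $2^b$ equal intervals. It increases to $r(\mathbf S)$ by martingale convergence. We estimate $r(\mathbf S)$ by the value $\hat r(\mathbf S)$ of $r_b(\mathbf S)$ under the empirical distribution, with $b=\lfloor\log_2N/(2|\mathbf S|)\rfloor$. This uses at most $\sqrt N$ cells (one cell if $\mathbf S=\emptyset$).

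A cell with class masses $x$ and $y$ contributes $x^2/(x+y)$, whose partial derivatives lie in $[-1,1]$. So $|\hat r-r_b|$ is at most the $L_1$ error of the empirical distribution on at most $2\sqrt N$ pairs of a cell and a class. That error is twice the largest excess of empirical over true probability among the sets of pairs. Hoeffding's inequality and a union bound give

$$\Pr\big(|\hat r(\mathbf S)-r_b(\mathbf S)|\ge\eta\big)\le4^{\sqrt N}e^{-N\eta^2/2}.\tag{1}$$

Table 1 shows our algorithm, ListIAMB. It computes fewer than $(n+1)^2$ scores and only compares sets of equal size. Ties are broken arbitrarily.

Table 1
ListIAMB.

```
    ListIAMB(T)

    /* grow without stopping */
1   A[0] = ∅
2   for j = 1 to n do
3     A[j] = the set with largest estimated score among
             A[j-1] ∪ {X}, for X ∉ A[j-1]
    /* shrink without stopping */
4   B[n] = F
5   for j = n-1 down to 0 do
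6     B[j] = the set with largest estimated score among
             A[j] and B[j+1] \ {X}, for X ∈ B[j+1]
7   return B[0], ..., B[n]
```

**Theorem 3** *For every distribution with a binary target, the following holds except with a probability that decays exponentially in $N$. There is an index $k$ such that $B[k]$ is a MB, and $B[j]$ is a blanket iff $j\ge k$.*

**Proof:** Call a size $j$ *sound* if every blanket of size $j$ has a larger estimated score than every non-blanket of size $j$. Let $i$ and $k$ be the first indices at which $A[i]$ and $B[k]$ are blankets.

First, we prove that $B[k]$ is a MB if all sizes up to $i$ are sound. The set $B[i]$ is a blanket, because $i=n$ or $A[i]$ competes at line 6. So $k\le i$. If some $B[k]\setminus\{X\}$ were a blanket, then $B[k-1]$ would be one too, contrary to the choice of $k$.

Second, we prove that $B[j]$ is a blanket for all $j\ge k$ if all sizes are sound. For $j\ge i$ this holds because $A[j]$ is a blanket. If $k\le j<i$ and $B[j]$ is a blanket, then $B[j]\ne A[j]$. So $B[j]\subset B[j+1]$, and $B[j+1]$ is a blanket.

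Third, we bound the probability. If every set is a blanket, there is nothing to prove. Otherwise, let $\Delta>0$ be the minimum of $r(\mathbf F)-r(\mathbf S)$ over the non-blankets. For large $N$, every discretization error is at most $\Delta/4$. By (1), every estimate then has error below $\Delta/2$, except with probability $2^n4^{\sqrt N}e^{-N\Delta^2/32}$. Such estimates make all sizes sound. □

Whether $\emptyset$ is a blanket is a marginal statement, which (F2) decides. Otherwise $k\in\{1,\dots,n\}$. Thus a list of $n$ candidates suffices for consistency. So do $\lceil\log_2n\rceil$ correct tests, because binary search with the question "is $B[j]$ a blanket?" finds $k$. If the MB is unique and its size is known, no correct test is needed.

Theorem 3 does not assume composition. The role of composition is to keep the relevant sets small. It implies that every non-blanket gains score from some single feature, so condition (i) below holds for some $\gamma>0$.

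**Theorem 4** *Let $T$ be binary, $0<\gamma\le1$ and $s=\lceil2/\gamma\rceil$. Assume that (i) every non-blanket $\mathbf S$ with $|\mathbf S|<s$ has a feature $X$ with $r(\mathbf S\cup\{X\})\ge r(\mathbf S)+\gamma$, and (ii) $r(\mathbf S)-r_b(\mathbf S)\le\gamma/8$ whenever $|\mathbf S|\le s$. If $N\ge4^{bs}$, then the output of ListIAMB contains a MB, except with probability at most $(n+1)^s4^{\sqrt N}e^{-N\gamma^2/128}$.*

**Proof:** Sets of size at most $s$ are discretized at least as finely as in (ii). By (1), all their estimates have error below $\gamma/4$, except with the stated probability. Then every size below $s$ is sound, by (i). Moreover, line 3 gains more than $\gamma/2$ in true score whenever it extends a non-blanket of size below $s$. Since $r\le1$, this cannot happen $s$ times. So some $A[i]$ with $i<s$ is a blanket, and the first part of the previous proof applies. □

For fixed $\gamma$ and $b$, the number of instances needed is logarithmic in $n$. The algorithm does not have to know either parameter.

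## 5 No Algorithm Needs Fewer Tests

Let $\omega\mapsto p_\omega$ be a parametrized set of distributions. We say that a set of parameters $O$ *mimics* $\omega$ if

$$E_\omega\,\phi\le\sup_{o\in O}E_o\,\phi$$

for every $N$ and every measurable function $\phi$ of $N$ instances with values in $[0,1]$. The next theorem turns mimicking into a lower bound for many models at once.

**Theorem 5** *Consider a task on models $M_1,\dots,M_h$, and let $v$ be their value. Let $\Omega_1\subseteq\dots\subseteq\Omega_h$ be non-empty completely metrizable spaces, each a subspace of the next, and let $\omega\mapsto p_\omega$ be continuous in total variation on $\Omega_h$. Assume for each $j$ that*

*(a) $I(p_\omega)=M_j$ on a dense open subset of $\Omega_j$, and*

*(b) every non-empty open subset $O$ of $\Omega_j$ intersects an open subset $W$ of $\Omega_h$ all of whose points $O$ mimics.*

*Then every learner has limit risk at least $v$ at some $p_\omega$ with $I(p_\omega)\in\{M_1,\dots,M_h\}$.*

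**Proof:** Suppose that some learner does not. Let $R_j(\omega,N)$ be the expectation of $\ell(M_j,a)$ when the learner receives $N$ instances from $p_\omega$. It is continuous in $\omega$.

We construct open sets $\Omega_h=W_0\supseteq W_1\supseteq\dots\supseteq W_h$ and integers $c_j$ such that $W_j$ intersects $\Omega_j$ and

$$R_j(\omega,N)\le v-1/c_j\quad\text{for all }\omega\in W_j\text{ and }N\ge c_j.\tag{2}$$

Given $W_{j-1}$, which intersects $\Omega_j$, let $\Gamma$ be its intersection with the dense open set in (a). Then $\Gamma$ is non-empty and open in $\Omega_j$. By our supposition, it is the union over $c\ge1$ of the relatively closed sets

$$\{\omega\in\Gamma:\ R_j(\omega,N)\le v-1/c\text{ for all }N\ge c\}.$$

By Theorem 2, one of them, with index $c_j$, contains a non-empty open subset $O$ of $\Omega_j$. Take $W$ from (b) and put $W_j=W\cap W_{j-1}$. This set intersects $O$, and mimicking gives (2).

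Now take $\omega\in W_h$ and $N\ge\max_jc_j$. By (2), the distribution of the learner's answer has expected loss below $v$ against every $M_j$. This contradicts the definition of $v$. □

**Theorem 6** *Let $K\subseteq\{1,\dots,n\}$ be non-empty. For every learner that returns at most $L$ sets, there is a distribution $p$ with a binary target such that*

$$\limsup_N\Pr(\text{no returned set is a MB})\ge1-L/|K|.$$

*Moreover, $p$ is faithful to a DAG, its unique MB has size in $K$, the features have a continuous density with values in $(1/2,2)$, and $p(T=1|x)$ is continuous with values in $(1/4,3/4)$.*

**Proof:** Let $G_j$ consist of a complete DAG on the features and edges from $X_1,\dots,X_j$ to $T$. Its model $M_j$ contains a statement iff one side is $\{T\}$ and $\mathbf Z\supseteq\{X_1,\dots,X_j\}$. The MBs of these models are distinct. Any list therefore has average loss at least $1-L/|K|$ over $j\in K$, and it suffices to verify the assumptions of Theorem 5.

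Let $\Omega_j$ be the set of pairs $(f,g)$ of continuous functions on $[0,1]^n$ such that $1/2<f<2$, $\int f=1$, $|g|<1/2$, and $g$ depends only on $x_1,\dots,x_j$. In the supremum norm this is an open subset of a complete space. To $(f,g)$ we assign the distribution

$$p(x,t)=f(x)\,(1+t\,g(x))/2,$$

which satisfies all the statements in $M_j$.

First, we prove (a). A statement outside $M_j$ implies, by decomposition, either that two features $X_a,X_c$ are independent given some set, or that $T\perp\!\!\!\perp X_a|\mathbf Z$ for some $\mathbf Z$ that omits an $X_i$ with $i\le j$. Each of these fails somewhere in $\Omega_j$. To see this, write $u_i=2x_i-1$. For the first kind, take $g=0$ and $f=1+u_au_c/4$. For the second, take $g=u_i/4$, with $f=1$ if $a=i$ and $f=1+u_iu_a/4$ otherwise. In both cases the pair is correlated and is jointly independent of the conditioning set.

An independence is a pointwise identity $p(x,y,z)p(z)=p(x,z)p(y,z)$, so it defines a closed subset of $\Omega_j$. The set $\Omega_j$ is convex. Along a segment that ends at a violating pair, the defect of the identity at a suitable point is a non-zero polynomial. Hence the closed subset is nowhere dense. There are finitely many statements, and (a) follows.

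Second, we prove (b). Fix $(f_0,g_0)\in O$ and a small $\delta>0$. Let $W$ be the open ball of radius $\delta^2$ around it in $\Omega_{\max K}$, and let $(f,g)\in W$. With independent uniform signs $\sigma_i$ and $\Lambda(y)=\max(0,1-|y|)$, define

$$\xi(x_1)=\sum_{i=0}^m\sigma_i\sqrt{\Lambda(mx_1-i)}.$$

This random function is continuous, and $|\xi|\le\sqrt2$. At every point it has mean 0 and variance 1. Its values at points pairwise more than $2/m$ apart are independent. Put

$$g'=g_0+\delta\xi,\qquad\tilde f=f\,\Big(1+\frac{g-g_0}{\delta}\,\xi\Big),\qquad z=\int\tilde f.$$

The function $g'$ depends only on $x_1,\dots,x_j$, and $(\tilde f/z,g')$ is within a constant multiple of $\delta$ of $(f_0,g_0)$. So for small $\delta$ this pair lies in $O$, whatever $(f,g)$, $m$ and the signs are. Averaging over the signs gives, for every $x$ and $t$,

$$E_\sigma\big[\tilde f\,(1+tg')\big]=f\,\big(1+tg_0+t(g-g_0)\big)=f\,(1+tg).$$

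Let $D_m$ be the event that the $N$ observed values of $X_1$ are pairwise more than $2/m$ apart. On $D_m$, the average over the signs factorizes across the instances. Hence

$$E_{(f,g)}[\phi\,1_{D_m}]\le E_\sigma\big[z^NE_{(\tilde f/z,g')}\phi\big]\le E_\sigma[z^N]\,\sup_{o\in O}E_o\phi.$$

Finally, $z$ is bounded, and $z-1$ is a sum of $m+1$ independent signs with coefficients at most $4\delta/m$ in absolute value. So $E_\sigma[z^N]\to1$ as $m\to\infty$. Since also $\Pr(D_m)\to1$, the set $O$ mimics $(f,g)$. □

With $K=\{1,\dots,n\}$, consistency requires $n$ candidates or $\lceil\log_2n\rceil$ correct tests, matching Section 4. More generally, if the MB is known to be unique with size in $K$, the exact numbers are $|K|$ and $\lceil\log_2|K|\rceil$.

For binary features consistent tests do exist. The same obstacle returns, however, if the error must decay exponentially as in Theorem 3. An analogous effect is known in order estimation [5].

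**Theorem 7** *Let all the variables be binary. Suppose that a learner returns at most $L$ sets, and that for every distribution faithful to a DAG its probability of missing the MB decays exponentially. Then $L\ge n+1$.*

**Proof:** For positive $a_i$ with sum at most $1/2$ and $0\le j\le n$, let

$$p_j(x,t)=2^{-n-1}\Big(1+t\sum_{i\le j}a_ix_i\Big).$$

This distribution is faithful to the DAG whose only edges go from $X_1,\dots,X_j$ to $T$. Indeed, for $i\le j$ the mean of $T$ given $X_i$ and any other features depends on $X_i$. For distinct $i,k\le j$, the table of $(X_i,X_k)$ given any set that contains $T$ is proportional to $c+ta_ix_i+ta_kx_k$, whose determinant is $-4a_ia_k\neq0$.

Choose the $a_i$ in turn. Once $a_1,\dots,a_j$ are fixed, there is $c_j>0$ such that the list misses $\{X_1,\dots,X_j\}$ with $p_j$-probability at most $e^{-c_jN}$ for large $N$. Put $a_{j+1}=2^{-j-1}\min(1/2,c_0/4,\dots,c_j/4)$. Then $p_n\le(1+c_j/2)\,p_j$, so the same event has $p_n$-probability at most $e^{-c_jN/2}$. Under $p_n$, the list thus contains all $n+1$ sets with probability tending to one. □

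## 6 What Continuous Data Reveal

We now treat arbitrary tasks. In this section all the variables take values in $[0,1]$, and each model in $\mathcal F$ is $I(p)$ for some $p$ with a density. A *chain* is a non-empty set of models $M_1\supset\dots\supset M_h$ in $\mathcal F$ that have the same marginal statements.

**Theorem 8** *Assume that every model in $\mathcal F$ is graphical or has no marginal statement. For any task, let $v^*$ be the largest value of a chain.*

*(i) Some learner has limit risk at most $v^*$ at every $p$ with $I(p)\in\mathcal F$. This part holds without the assumption on $\mathcal F$.*

*(ii) Every learner has limit risk at least $v^*$ at some $p$ with a density and $I(p)\in\mathcal F$. If all the models are graphical, the density can be taken positive almost everywhere.*

*In particular, a consistent learner exists iff every chain has an answer with zero loss for all its members.*

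The lower bound needs weak dependencies that can be imitated without violating $M_1$. A *layer* is a density $\rho$ on $([0,1)^2)^{\mathbf U}$. In it, variable $u$ consists of a *visible* coordinate $\alpha_u$ and a *concealed* coordinate $\beta_u$. The layer is *$\varepsilon$-weak* if $\|\rho-1\|_1\le\varepsilon$.

**Theorem 9** *Let $M_1\supset\dots\supset M_h$ be a chain whose members are all graphical or have no marginal statement. For each $j$ and $0<\varepsilon\le1$ there is an $\varepsilon$-weak layer $q$ with $I(q)=M_j$ and the following property. For all $N$ and $\eta>0$, there is a random $\varepsilon$-weak layer $\rho$ with $I(\rho)\supseteq M_1$ such that drawing $\rho$ and then $N$ instances from it is within total variation $\eta$ of drawing $N$ instances from $q$. In the graphical case, all these layers are positive almost everywhere.*

**Proof:** For a layer $\rho$, let $\rho^\circ$ be the layer with the same visible distribution and with independent uniform concealed coordinates. It is $\varepsilon$-weak if $\rho$ is.

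First, we prove that a random recoding of $\rho$ imitates $\rho^\circ$. Draw independent uniform $\theta_{u,i}\in[0,1)$ for $u\in\mathbf U$ and $0\le i<m$, and replace $\beta_u$ by

$$\beta_u+\theta_{u,\lfloor m\alpha_u\rfloor}\pmod1.$$

For fixed $\theta$, this is a bijection of each variable that preserves the uniform measure. So it preserves $I(\rho)$, weakness and positivity. Consider the event that, for every $u$, the $N$ instances have distinct values of $\lfloor m\alpha_u\rfloor$. Its probability tends to one as $m\to\infty$. On this event no shift is used twice, so the concealed coordinates are independent and uniform given the visible ones. The database therefore converges in total variation to one from $\rho^\circ$.

It remains to find $q$, together with $\varepsilon$-weak layers $\rho$ such that $I(\rho)\supseteq M_1$ and $\rho^\circ$ is arbitrarily close to $q$.

Second, we do so for graphical models. Every graphical model is that of Gaussian distributions with correlation matrices arbitrarily close to the identity. Indeed, choose faithful parameters near zero coefficients and unit variances (Theorem 1), condition on the selection nodes, marginalize out the hidden ones, and rescale. Gaussian conditional covariances do not depend on the values conditioned on, so the model is the required one.

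Let $R$ and $\Sigma$ be such matrices for $M_1$ and $M_j$. They have the same zero entries, because the models have the same marginal statements. Take independent centered Gaussian vectors indexed by $\mathbf U$: a vector $V^e$ with covariance $R$ for each pair $e$ of variables, and a vector $V^0$ with identity covariance. Give variable $u$ the standard Gaussian vector $V_u=(V_u^0,(V_u^e)_e)$. By (F1), the resulting distribution has model $M_1$. Fix $R$ so close to the identity that this distribution is within $L_1$ distance $\varepsilon$ of the one with independent $V_u$.

For $e=\{u,w\}$, choose $c_{e,u}$ and $c_{e,w}$ of equal absolute value with

$$c_{e,u}\,c_{e,w}\,R_{uw}=\Sigma_{uw},$$

both being zero if $R_{uw}=0$. Put $c_{e,u}=0$ for $u\notin e$. If $\Sigma$ is close enough to the identity, we can choose $c_{0,u}$ so that $c_u=(c_{0,u},(c_{e,u})_e)$ is a unit vector. The variables $Y_u=\langle c_u,V_u\rangle$ have covariance $\Sigma$, because $Y_u$ and $Y_w$ share at most the copy $V^{\{u,w\}}$.

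Let $\alpha_u$ be the standard normal distribution function evaluated at $Y_u$. Let $\beta_u$ be the component of $V_u$ orthogonal to $c_u$, recoded as a uniform variable by Theorem 2. This recoding carries the standard Gaussian measure to the uniform measure on the square. It yields a positive $\varepsilon$-weak layer $\rho$ with $I(\rho)=M_1$ and $I(\rho^\circ)=M_j$. Take $q=\rho^\circ$.

Third, we treat models without marginal statements. Let $p$ be a density with $I(p)=M_j$, and put $\lambda=\varepsilon/(2|\mathbf U|)$. Toss a coin with success probability $\lambda$. On success, let $\alpha$ be $\lambda$ times a draw from $p$. On failure, let the $\alpha_u$ be independent and uniform on $[\lambda,1)$. With independent uniform concealed coordinates, this defines $q$. Every variable reveals the coin. Hence all marginal statements fail in $q$, and any other statement holds in $q$ iff it holds in $p$. So $I(q)=M_j$.

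Let $p'$ be the average of $p$ over the cells of a fine grid. Define $\rho$ like $q$, with $p'$ in place of $p$ and one further change. On success, each $\beta_u$ is drawn uniformly from a subinterval that identifies the cell of the whole draw. Any one variable now reveals the coin and, on success, the cell. Given this information all the variables are independent. So every non-marginal statement holds, and $I(\rho)\supseteq M_1$.

Both $q$ and $\rho$ are at least 1 where all $\alpha_u\ge\lambda$. This set has measure at least $1-\varepsilon/2$, so both layers are $\varepsilon$-weak. Finally, $\|\rho^\circ-q\|_1=\lambda\|p'-p\|_1$, which tends to zero as the grid is refined. □

**Proof of Theorem 8:** First, we prove (i). Given a statement $(\mathbf X,\mathbf Y|\mathbf Z)$, enumerate the events $\{\mathbf X\le t\}$ for rational vectors $t$. Let $r^i$ be the score of Section 4 with the $i$-th event as the class, and put

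$$dep(\mathbf X,\mathbf Y|\mathbf Z)=\sum_{i\ge1}2^{-i}\big(r^i(\mathbf Y\cup\mathbf Z)-r^i(\mathbf Z)\big).$$

This is a variant of the measure in [1]. It is zero if the statement holds and positive otherwise. Its plug-in estimate converges in probability, because each term does and the terms are bounded by $2^{-i}$.

Let $\hat{\mathcal C}$ consist of the models in $\mathcal F$ that have exactly the marginal statements accepted by (F2) and that equal, for some threshold, the set of statements with estimated $dep$ below it. This set is a chain or is empty. It contains $I(p)$ with probability tending to one. The learner draws its answer from a distribution that attains $val(\hat{\mathcal C})$, and answers arbitrarily if $\hat{\mathcal C}$ is empty. Its limit risk is at most $v^*$.

Second, we prove (ii). Take a chain $M_1\supset\dots\supset M_h$ of value $v^*$. If it has a marginal statement, then all its members are graphical, so Theorem 9 applies in any case. Let $q_{j,l}$ be the layer it gives for $M_j$ and $\varepsilon=2^{-l}$.

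Let $\Omega_j$ be the set of sequences $\omega=(\rho_1,\rho_2,\dots)$ in which each $\rho_l$ is one of $q_{1,l},\dots,q_{j,l}$ or is a $2^{-l}$-weak layer with $I(\rho_l)\supseteq M_1$. In the graphical case we admit positive layers only. Two sequences that first differ at position $l$ are at distance $2^{-l}$. Each $\Omega_j$ is then complete.

Let $p_\omega$ be the independent product of the layers, each variable collecting its coordinates from all of them. The partial products of the densities converge in $L_1$, since the $l$-th increment has norm at most $2^{-l}$. So $p_\omega$ has a density and is continuous in $\omega$. If the layers are positive almost everywhere then so is this density, because $\sum_l|\rho_l-1|$ is finite almost everywhere. A fixed recoding from Theorem 2 turns each variable into one with values in $[0,1]$.

By (F1), $I(p_\omega)=M_j$ for every $\omega\in\Omega_j$ that has $\rho_l=q_{j,l}$ for some $l$. These sequences form a dense open set, which gives (a) of Theorem 5.

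For (b), a non-empty open $O\subseteq\Omega_j$ contains all the sequences in $\Omega_j$ with some fixed prefix. Let $W$ consist of the sequences in $\Omega_h$ with that prefix, and fix $\omega\in W$ and $N$. Replace all the layers beyond a distant position by the uniform layer. Between the prefix and that position, replace each layer of the form $q_{i,l}$ by an independent random layer from Theorem 9. The resulting random sequence always lies in $O$. The distribution of its database can be made arbitrarily close in total variation to that under $p_\omega$. So $O$ mimics $\omega$, and Theorem 5 gives (ii). □

Finding the optimal number of correct tests is now a combinatorial matter.

**Theorem 10** *Let the variables have a joint density. For each problem below, the shortest list that can be learnt consistently has length $L$, and the least number of correct tests for consistent learning is $\lceil\log_2L\rceil$.*

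*(i) For one MB among $n$ features, with or without faithfulness, $L=n$.*

*(ii) For the set of all the MBs under composition, $L=2^n-1$.*

*(iii) For the equivalence class of a faithful DAG with $m$ nodes and at most $d$ parents per node, where $1\le d<m$,*

$$L=(d-1)(m-1)-\binom d2+1.$$

*With no bound on the parents, this is $\binom{m-1}2+1$. If the number of edges is known, then $L=1$.*

**Proof:** By Theorem 8(i), the upper bounds only have to be proven within a given chain. By Theorem 8(ii), each lower bound follows from one chain without marginal statements whose $L$ members require distinct answers.

First, we prove (i). If $\emptyset$ is a blanket in one member of a chain, it is the MB in all of them. Otherwise choose a MB for $M_h$, then a MB for $M_{h-1}$ inside it, and so on. This gives at most $n$ nested sets. The smallest of them that is a blanket in the true model is a MB, and binary search finds it. The DAGs $G_j$ from Theorem 6 give the lower bound.

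Second, we prove (ii). The set of MBs and the set of blankets determine each other. Along a chain the sets of blankets are nested. Either they all contain $\emptyset$ and coincide, or their sizes lie between 1 and $2^n-1$. Testing a blanket that distinguishes two consecutive sets allows binary search.

For the lower bound, list the non-empty subsets of $\mathbf F$ by non-increasing size. Let $\mathcal B$ be one of the $2^n-1$ non-empty initial segments. It is closed under supersets. Following the integer transmission example of [12], let each variable hold some of a collection of independent fair bits. Then $\mathbf X\perp\!\!\!\perp\mathbf Y|\mathbf Z$ iff $\mathbf Z$ holds every bit that both $\mathbf X$ and $\mathbf Y$ hold, so composition is satisfied.

Give each pair of features a private bit. For each $\mathbf S\subseteq\mathbf F$ outside $\mathcal B$, give a bit to $T$ and to all the features outside $\mathbf S$. A member of $\mathcal B$ is contained in no such $\mathbf S$, so it holds all the bits of $T$. A set $\mathbf S\notin\mathcal B$ misses a bit that $T$ shares with every feature outside $\mathbf S$. Hence a statement holds iff one side is $\{T\}$ and $\mathbf Z\in\mathcal B$. Coding each variable as an integer, adding independent uniform noise on $[0,1)$ and rescaling gives a density with the same model. These $2^n-1$ models form the required chain.

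Third, we prove (iii). Suppose that the model of $G'$ is strictly contained in that of $G$. By Theorem 1, every adjacency of $G$ is one of $G'$. If the adjacencies were equal, the separating sets of $G'$ would show that the colliders in Theorem 1 are equal too, and so would be the models. Thus the number of edges increases strictly along a chain. This settles the case where that number is known.

The DAGs in a chain have the same connected components, since these are the components of the marginal dependence relation. Let there be $c$ of them, and let $e=dm-\binom{d+1}2$ be the largest possible number of edges. Each DAG has at least $m-c$ edges. It has at most $e-c+1$, because its components can be joined by $c-1$ edges into parentless nodes. So a chain has at most $e-m+2=L$ members. A statement in $M_j\setminus M_{j+1}$ holds exactly in $M_1,\dots,M_j$, which allows binary search.

For the lower bound, order the nodes and make the first a parent of all the others. Then add edges one at a time until the $i$-th node has $\min(i-1,d)$ parents among its predecessors. This is a chain of length $L$ without marginal statements. □

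## 7 Discussion

The algorithms in [12,16] use the data in two ways: to rank dependencies and to test whether they vanish. We have shown that, without smoothness assumptions, ranking remains available for every distribution. For the families in Theorem 8, ranking and marginal tests are also all that the data offer in the worst case. What is missing is a position in a chain, and a logarithmic number of correct tests supplies it. This explains why a procedure that only compares dependencies can learn a tree [3], and why knowing the size of the MB or the number of edges is enough.

It also puts a price on multiplicity. Under composition and with a joint density, one MB costs $\lceil\log_2n\rceil$ correct tests, whereas all of them cost $n$ (for $n\ge2$). The kernel tests [6] invoked in [12] cannot replace these tests, since they concern marginal independence.

Our results have limits. Consistency is pointwise, so the sample size at which it takes effect depends on the distribution. The bound in Theorem 4 is logarithmic in $n$ but exponential in $1/\gamma$, and we have not evaluated ListIAMB experimentally. The general learner of Theorem 8 examines every statement and is not scalable. The lower bound has continuous densities in Theorem 6, but only measurable ones in Theorem 8. Finally, we do not know whether Theorem 8(ii) holds for every family of models that satisfy composition.
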